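# A SHORT PROOF OF THE CLOSURE THEOREM FOR MIXTURES OF DIRICHLET PROCESSES

Claude

*Autonomous unpublished manuscript*

Antoniak showed that, on standard Borel spaces, a mixture of Dirichlet processes remains such a mixture after a sample from it is observed with random error. His proof depends on Ferguson's theorem on the posterior of a Dirichlet process, which is itself a special case of the result.

This paper proves the closure theorem without assuming any posterior formula. The random measure and the sample may be drawn in either order, and it suffices to check this when the sample lies in a single cell of the partition on which the measure is evaluated. There the check reduces to $\Gamma(s+1)=s\Gamma(s)$. The proof holds on arbitrary measurable spaces whenever the conditional distribution named in the conclusion exists, and it extends to samples of any finite size.

*Key words and phrases.* Dirichlet process, mixture, posterior distribution, closure property, random measures.

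**1. Introduction.** Suppose that an index $u$ is chosen at random, that $P$ is a Dirichlet process with parameter $\alpha_u$, and that $\theta$ is drawn from $P$. The statistician sees only a variable $X$ whose distribution is governed by $\theta$. The main theorem of Antoniak [1, Theorem 3] says that the posterior distribution of $P$ is the average of the Dirichlet laws with parameters $\alpha_u+\delta_\theta$, taken over the posterior distribution of $(\theta,u)$.

The proof in [1] is brief because it starts from Ferguson's theorem [4, Section 3, Theorem 1], which is the case of constant $u$ and $X=\theta$. The difficulty lies in that case, so a complete proof has to include it. The proofs known to us are of three kinds.

(a) Ferguson [4] computes the joint probability that $\theta$ lies in an arbitrary set $A$ and that $(P(A_1),\dots,P(A_k))$ lies in a given region, where $A_1,\dots,A_k$ is a partition. He splits each cell along $A$, applies identity (1) below to the resulting $2k$ cells, sums over the cells inside $A$, and recombines the cells by the addition rule for Dirichlet distributions. He then matches the result with the integral of the proposed posterior against the marginal law of $\theta$.

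(b) One may condition on the cell containing $\theta$ and let the partitions become finer. The limit is taken by martingale convergence, as in Ghosh and Ramamoorthi [5, Chapter 3], or as a projective limit of conditional probabilities, as in Orbanz [12]. This requires a countable generating family of partitions.

(c) One may work with a representation of the process. Blackwell and MacQueen [2] use an urn scheme. Sethuraman [13] and Hatjispyros, Nicoleris and Walker [6] use stick-breaking. James [8], Dello Schiavo and Lytvynov [3] and Last [10] use the calculus of Poisson and gamma processes.

The proof below uses identity (1) and the uniqueness theorem for measures, both of which are already needed in (a). The splitting, summation and recombination in (a) disappear, as does the separate calculation of the law of $\theta$. No limit of conditional distributions and no representation takes their place. The reason is that the events in which $\theta$ is confined to *one cell* of the partition are already closed under intersection and generate the joint $\sigma$-field. They therefore determine the joint law, and no other event needs to be computed.

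The closest earlier arguments are (a), from which we take (1), and (b), from which we take the idea of viewing $\theta$ and $P$ through the same partition. For a single Dirichlet process, the reading of Ferguson's theorem as an exchange in the order of two draws appears in Hjort's 1976 thesis (see [7]) and in Lo [11]. The final averaging over $(\theta,u)$ is Antoniak's. Our contribution is only the shorter verification. We have not found it in the literature, although an argument this elementary may have been noticed before.

Section 2 gives the definitions and two facts about the Dirichlet density. Section 3 proves the closure theorem, and Section 4 treats samples of size $n$.

**2. The Dirichlet process.** Let $a=(a_1,\dots,a_k)$ have nonnegative entries with sum $|a|>0$. Under the Dirichlet distribution $D(\cdot\mid a)$, the coordinates $y_i$ with $a_i=0$ vanish, and the others have density

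$$\Gamma(|a|)\prod_{i:\,a_i>0}\frac{y_i^{a_i-1}}{\Gamma(a_i)}$$

on their unit simplex. (A one-point simplex carries the unit mass.) We need two properties.

(i) If $e_j$ is the $j$th unit vector, then

$$y_j\,D(dy\mid a)=\frac{a_j}{|a|}\,D(dy\mid a+e_j).\tag{1}$$

If $a_j=0$, both sides vanish. Otherwise both have densities on the same simplex, and these agree because $\Gamma(s+1)=s\Gamma(s)$.

(ii) For each Borel set $S$, the map $a\mapsto D(S\mid a)$ is measurable. This is Fubini's theorem, applied to each of the finitely many patterns of zeros of $a$.

Let $(\Theta,\mathscr A)$ be a measurable space. Let $M$ be the set of probability measures on it, with the $\sigma$-field $\mathscr M$ generated by the maps $p\mapsto p(A)$. Measures are countably additive. A *partition* $\pi=(A_1,\dots,A_k)$ is finite and measurable, and may have empty cells. For a measure $\beta$ we write $\beta(\pi)=(\beta(A_1),\dots,\beta(A_k))$.

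A set $W\subset M$ *depends on* $\pi$ if $W=\{p:p(\pi)\in S\}$ for some Borel set $S\subset\mathbb R^k$. It then also depends on every finer partition. Hence the sets that depend on some partition form a field, and this field generates $\mathscr M$.

DEFINITION 1. For a finite nonnull measure $\beta$ on $(\Theta,\mathscr A)$, the law $\mathscr D(\beta)$ of the *Dirichlet process* is the probability on $(M,\mathscr M)$ under which $p(\pi)$ has distribution $D(\cdot\mid\beta(\pi))$ for every partition $\pi$.

This law exists [4, Section 4], as the statement of the closure theorem presupposes. We quote no other fact about it.

From measure theory we use Dynkin's lemma and the resulting *uniqueness theorem*: two probabilities are equal if they agree on a generating class that is closed under finite intersections [9, Theorem 1.1 and Lemma 1.17].

**3. The closure theorem for mixtures.** As in [1], we write $\mathscr P$ for probability, $\mathscr E$ for expectation, and $Y\in G$ for "$Y$ has distribution $G$."

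DEFINITION 2. Let $(U,\mathscr B,H)$ be a probability space. A *transition measure* is a family $(\alpha_u)_{u\in U}$ of finite nonnull measures on $(\Theta,\mathscr A)$ such that $u\mapsto\alpha_u(A)$ is measurable for each $A\in\mathscr A$. A random measure with law $\int_U\mathscr D(\alpha_u)\,dH(u)$ is called a *mixture of Dirichlet processes*, with index space $U$ and mixing distribution $H$.

The integral is well defined. Indeed, $u\mapsto\mathscr D(\alpha_u)(W)$ is measurable by (ii) when $W$ depends on a partition, and hence for all $W\in\mathscr M$ by Dynkin's lemma. The same applies to $\alpha_u+\delta_\theta$, which is a transition measure indexed by $\Theta\times U$.

THEOREM 1 (Antoniak). *Let $\alpha$ and $H$ be as in Definition 2, and let $F$ be a transition probability from $(\Theta,\mathscr A)$ to a measurable space $(\mathscr X,\mathscr C)$. Suppose that*

$$u\in H,\qquad P\mid u\in\mathscr D(\alpha_u),\qquad \theta\mid P,u\in P,\qquad X\mid P,\theta,u\in F(\theta,\cdot).$$

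*If $H_x$ is a regular conditional distribution of $(\theta,u)$ given $X=x$, then*

$$(P\mid X=x)\in\int_{\Theta\times U}\mathscr D(\alpha_u+\delta_\theta)\,dH_x(\theta,u).\tag{2}$$

Such an $H_x$ always exists when $\Theta$ and $U$ are standard Borel [9, Theorem 6.3], as they are in [1]. Thus Theorem 1 contains the whole of [1, Theorem 3].

PROOF. Write $K(W\mid\theta,u)=\mathscr D(\alpha_u+\delta_\theta)(W)$. Let $Q$ be the law of $(u,\theta,P)$, and let $Q'$ be the following law, in which $\theta$ is drawn before $P$:

$$Q'(du,d\theta,dp)=H(du)\,\frac{\alpha_u(d\theta)}{\alpha_u(\Theta)}\,K(dp\mid\theta,u).$$

Consider the rectangles $B\times A\times W$ in which $B\in\mathscr B$, $A$ is a cell of some partition, and $W$ depends on that same partition. The intersection of two such rectangles is another, since $A\cap A'$ is a cell of the common refinement and $W\cap W'$ depends on that refinement. They generate $\mathscr B\times\mathscr A\times\mathscr M$, since they include every $B\times A\times M$, and since $U\times\Theta\times W$ is a finite union of them whenever $W$ depends on a partition.

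Take such a rectangle, with $A$ the $j$th cell of $\pi$ and $W=\{p:p(\pi)\in S\}$, and put $a(u)=\alpha_u(\pi)$. For every $\theta\in A$ we have $(\alpha_u+\delta_\theta)(\pi)=a(u)+e_j$. Hence, by (1),

$$\begin{aligned}
Q(B\times A\times W)&=\int_B\int_S y_j\,D(dy\mid a(u))\,dH(u)\\
&=\int_B\frac{\alpha_u(A)}{\alpha_u(\Theta)}\,D(S\mid a(u)+e_j)\,dH(u)=Q'(B\times A\times W).
\end{aligned}\tag{3}$$

By the uniqueness theorem $Q=Q'$, so $K$ is a conditional distribution of $P$ given $(\theta,u)$.

Now let $W\in\mathscr M$ and $C\in\mathscr C$ be arbitrary. Conditioning in turn on $(P,\theta,u)$, on $(\theta,u)$, on $(P,\theta,u)$ and on $X$, we get

$$\begin{aligned}
\mathscr P(P\in W,\ X\in C)&=\mathscr E\,[1_W(P)\,F(\theta,C)]\\
&=\mathscr E\,[K(W\mid\theta,u)\,F(\theta,C)]\\
&=\mathscr E\,[K(W\mid\theta,u)\,1_C(X)]\\
&=\mathscr E\Big[1_C(X)\int K(W\mid\cdot)\,dH_X\Big].
\end{aligned}\tag{4}$$

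This is (2). □

Taking $U$ to be a single point and $X=\theta$, so that $H_x$ is a point mass, we recover the theorem on which the proof in [1] relies.

COROLLARY 1.1 (Ferguson). *Let $\alpha$ be a finite nonnull measure on any measurable space. If $P\in\mathscr D(\alpha)$ and $\theta\mid P\in P$, then $P\mid\theta\in\mathscr D(\alpha+\delta_\theta)$.*

The following example shows where the saving occurs.

EXAMPLE 1. In the setting of Corollary 1.1, let $\pi=(A_1,\dots,A_k)$ and let $A\in\mathscr A$ be arbitrary. The work in method (a) goes into proving

$$\mathscr P(\theta\in A,\ P(\pi)\in S)=\sum_{j=1}^k\frac{\alpha(A\cap A_j)}{\alpha(\Theta)}\,D(S\mid\alpha(\pi)+e_j).\tag{5}$$

The left side is $\mathscr E[P(A)1_S(P(\pi))]$. In general $P(A)$ is not a function of $P(\pi)$, which is why (a) passes to a finer partition and then returns. When $A$ is a cell, $P(A)$ is a coordinate of $P(\pi)$, and (5) is just (1). Our proof needs only this case. The general formula then follows from $Q=Q'$.

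REMARK. In [1] and [4] the process is also realized on $[0,1]^{\mathscr A}$ with the cylinder $\sigma$-field, where a path need not be a measure. The proof covers that realization too. Replace $M$ by $[0,1]^{\mathscr A}$, and say that $W$ depends on $\pi$ if it is measurable with respect to the coordinates $p(G)$, where $G$ ranges over the unions of cells of $\pi$. The statements about refinement, intersection and generation still hold.

Under any $\mathscr D(\beta)$ we have $p(G)=\sum_{A_i\subset G}p(A_i)$ almost surely, since by Definition 1 each side equals $1-p(G^c)$. So there is a single Borel set $S$ such that $W$ and $\{p:p(\pi)\in S\}$ differ by a null set for every $\mathscr D(\beta)$. This is all that is needed for (3) and for the measurability noted after Definition 2.

**4. Samples of size $n$.** The same argument handles a whole sample at once. The observation may depend on the sample and the index in any way.

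THEOREM 2. *Let $\alpha$ and $H$ be as in Definition 2, with $u\in H$ and $P\mid u\in\mathscr D(\alpha_u)$. Given $(P,u)$, let $\underline\theta=(\theta_1,\dots,\theta_n)$ have independent coordinates with distribution $P$. Let $X\mid P,\underline\theta,u\in F(\underline\theta,u,\cdot)$, where $F$ is a transition probability from $\Theta^n\times U$ to $\mathscr X$. If $H_x$ is a regular conditional distribution of $(\underline\theta,u)$ given $X=x$, then*

$$(P\mid X=x)\in\int_{\Theta^n\times U}\mathscr D\Big(\alpha_u+\sum_{i=1}^n\delta_{\theta_i}\Big)\,dH_x(\underline\theta,u).$$

PROOF. Let $Q$ be the law of $(u,\underline\theta,P)$. Define $Q'$ by drawing $u$ from $H$, then each $\theta_i$ in turn from the normalization of $\alpha_u+\sum_{l<i}\delta_{\theta_l}$, as in the urn scheme of [2], and finally $P$ from $K(\cdot\mid\underline\theta,u)=\mathscr D(\alpha_u+\sum_i\delta_{\theta_i})$.

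Consider the rectangles $B\times A_{j_1}\times\dots\times A_{j_n}\times W$, where the $A_{j_i}$ are cells of one partition $\pi$ and $W=\{p:p(\pi)\in S\}$. As before, they are closed under intersection. They generate the product $\sigma$-field, because each of the events $\{u\in B\}$, $\{\theta_i\in A\}$ and $\{p(\pi)\in S\}$ is a finite union of them.

Put $a^0=\alpha_u(\pi)$ and $a^i=a^{i-1}+e_{j_i}$. Applying (1) $n$ times gives

$$y_{j_1}\cdots y_{j_n}\,D(dy\mid a^0)=\Big(\prod_{i=1}^n\frac{a^{i-1}_{j_i}}{|a^{i-1}|}\Big)D(dy\mid a^n).$$

Integrate over $y\in S$, and then over $u\in B$ with respect to $H$. The left side gives the $Q$-probability of the rectangle and the right side gives its $Q'$-probability. Hence $Q=Q'$. Now (4), with $\underline\theta$ in place of $\theta$ and $F(\underline\theta,u,C)$ in place of $F(\theta,C)$, completes the proof. □

For instance, the mixing distribution model of [1, Section 5] is the case in which $X$ consists of independent samples from distributions $F_{\theta_1},\dots,F_{\theta_n}$. The bio-assay model of [1, Section 7] is the case in which $X$ records, for each $i$, whether the threshold $\theta_i$ exceeds the dose given to the $i$th animal.

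## REFERENCES

[1] ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

[2] BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

[3] DELLO SCHIAVO, L. and LYTVYNOV, E. (2023). A Mecke-type characterization of the Dirichlet–Ferguson measure. *Electron. Commun. Probab.* **28**, no. 21, 1–12.

[4] FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[5] GHOSH, J. K. and RAMAMOORTHI, R. V. (2003). *Bayesian Nonparametrics.* Springer, New York.

[6] HATJISPYROS, S. J., NICOLERIS, T. and WALKER, S. G. (2015). Distributional results relating to the posterior of a Dirichlet process prior. arXiv:1510.07228.

[7] HJORT, N. L. (2026). A simple proof of the discreteness of Dirichlet processes. arXiv:2602.09643.

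[8] JAMES, L. F. (2002). Poisson process partition calculus with applications to exchangeable models and Bayesian nonparametrics. arXiv:math/0205093.

[9] KALLENBERG, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

[10] LAST, G. (2018). An integral characterization of the Dirichlet process. arXiv:1803.11465.

[11] LO, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* **12** 351–357.

[12] ORBANZ, P. (2010). Conjugate projective limits. arXiv:1012.0363.

[13] SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.
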